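# SIMULATING RATIOS OF NORMALIZING CONSTANTS ON A WELL-LINKED NETWORK: AN ERROR BOUND FREE OF THE NUMBER OF DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose we have independent draws from $m$ densities with common support, each known up to its normalizing constant. The smallest error with which a ratio of two constants can be simulated is known to first order, for fixed $m$ and large samples. We show that this first-order formula bounds the exact error in finite samples, however large $m$ is, provided that the densities are well linked. Set aside some draws for the edges of a graph on the densities, and give each edge a resistance equal to the larger of its two importance-sampling relative variances. If all edge resistances and effective resistances are at most $\rho$, and $\rho$ is below a small absolute constant, then an unbiased ratio of two permanents satisfies

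$$V(\text{all draws})\le \text{relative mean-square error}\le (1+2\rho)\,V(\text{draws not set aside}),$$

where $V$ is the optimal first-order error. No function of $m$, not even a logarithm, enters the condition or the bound, and nothing else is assumed about the graph. The proof rests on a polynomial identity that extends the series and parallel laws from sums of differences to products of ratios.

*Key words and phrases:* Biased sampling, bridge sampling, effective resistance, free-energy difference, permanent, umbrella sampling, unbiased estimation.

## 1. Motivation and Applications

Let $p_i(w)=q_i(w)/c_i$, $i=1,\ldots,m$, be densities with respect to a measure $\nu$, all positive on a common support. We can evaluate each $q_i$, and we have $n_i\ge1$ draws $w_{i1},\ldots,w_{in_i}$ from $p_i$. All $N=\sum_i n_i$ draws are independent. We want a ratio $r=c_b/c_a$, and we measure error by

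$$RE^2(\hat r)=E(\hat r-r)^2/r^2 .$$

For $m=2$, Bennett (1976) and Meng and Wong (1996) found the bridge that minimizes the first-order term of this error. For larger $m$, Meng and Wong proposed summing over all paths between two densities, and they asked for the best way to combine the draws. For fixed $m$ and large samples, the answer is the likelihood estimator of Vardi (1985) and Geyer (1994), also known as MBAR (Shirts and Chodera (2008)); see Tan (2004).

In many applications, however, $m$ is the large quantity. A likelihood surface or a free-energy surface in several variables needs a whole grid of densities, with a modest number of draws from each. The first-order formula may then predict small errors for all ratios, because many paths act in parallel. But it neglects higher-order terms at every one of the $m$ densities, and these terms could accumulate. The strongest general finite-sample result we know is that of Micaletto (2026) for the likelihood estimator. Its sample-size condition carries an extra factor of $m$, and its author asks whether $\log m$ would suffice.

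We show that, for a suitable estimator and under a chi-squared condition on linked densities, no such factor is needed. Section 2 introduces the estimator. Section 3 states the main result, an identity on networks, and Section 4 derives the error bound from it. Section 5 treats local families such as umbrella windows. Sections 6 and 7 discuss extensions and related work.

## 2. An Identity for the Pooled Sample

The optimal first-order error can be written as

$$V(\mathbf n)=\min\Big\{\sum_i\frac{E_i(g_i^2)}{n_i}:\ \sum_i g_ip_i=p_b-p_a,\ \ E_i(g_i)=0\text{ for all }i\Big\}, \tag{2.1}$$

where $E_i$ is expectation under $p_i$. For $m=2$ this is the minimum in Theorem 1 of Meng and Wong (1996). In general it is the asymptotic variance of the likelihood estimator of $\log r$ (Gill, Vardi and Wellner (1988); Micaletto (2026), Lemma 12). Our proofs use only the definition (2.1). Its feasible set is a non-empty closed affine subset of a Hilbert space, so it has a minimizer $g^*$.

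As in Kong et al. (2003), we treat the base measure as unknown, since otherwise $r$ would be a known number. We call an estimator *unbiased* if it remains unbiased when $\nu$ is replaced by $h\nu$, for every function $h$ bounded between two positive constants. This replacement multiplies $c_i$ by $E_i(h)$.

Form the $N\times N$ matrix $A$ whose columns correspond to the pooled draws, and which has $n_i$ rows listing the values of $q_i$ at those draws. Let $A^{ab}$ be the same matrix with one of the $q_a$ rows replaced by the values of $q_b$. In random order, the pooled sample has density $\operatorname{per}(A)/(N!\prod_i c_i^{n_i})$, where per denotes the permanent. Hence

$$\frac{c_b}{c_a}=E(\hat r),\qquad \hat r=\frac{\operatorname{per}(A^{ab})}{\operatorname{per}(A)}. \tag{2.2}$$

In fact $\hat r/r$ is the likelihood ratio of the pooled sample when one draw from $p_a$ is exchanged for a draw from $p_b$. The next result is an application of the argument of Lehmann and Scheffé (1950).

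**Theorem 1.** *Every unbiased estimator $T$ satisfies $RE^2(T)\ge RE^2(\hat r)$. Moreover,*

$$RE^2(\hat r)=V(\mathbf n)+E\Big(\frac{\hat r}{r}-1-\sum_i\bar g_i^*\Big)^2, \tag{2.3}$$

*where $\bar g_i^*$ is the average of $g_i^*$ over the draws from $p_i$.*

**Proof.** Given the pooled sample, each assignment of the draws to the rows of $A$ has probability proportional to its term in $\operatorname{per}(A)$, whatever $h$ is. Let $\tilde T$ be the conditional mean of $T$. Unbiasedness says that the symmetric function $(\tilde T-\hat r)\operatorname{per}(A)$ integrates to zero against $\prod_l h(w_l)$. Take $h=1+\sum_l t_l1_{S_l}$ and extract the coefficient of $t_1\cdots t_N$. The integral over every rectangle $S_1\times\cdots\times S_N$ then vanishes, so $\tilde T=\hat r$. Jensen's inequality gives the first claim.

For (2.3) we may assume $RE^2(\hat r)<\infty$. Put $g_i(w)=n_iE(\hat r/r-1\mid w_{i1}=w)$. For bounded $\phi$, the likelihood-ratio property gives

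$$\sum_iE_i(g_i\phi)=E\Big[\Big(\frac{\hat r}{r}-1\Big)\sum_{i,j}\phi(w_{ij})\Big]=E_b(\phi)-E_a(\phi).$$

Thus $g$ is feasible in (2.1). The covariance of $\hat r/r$ with $\sum_i\bar g_i^*$ is $\sum_iE_i(g_ig_i^*)/n_i$. This equals $V(\mathbf n)$, because $g^*$ is the feasible point nearest the origin. Expanding the square proves (2.3).

To bound the error of $\hat r$, it therefore suffices to exhibit one good unbiased $T$. That $T$ may be tuned to the true constants, although $\hat r$ itself requires no tuning.

## 3. Combining Ratios over a Network

Consider a finite connected graph in which each edge $e$ has a resistance $\lambda_e>0$. Let $R_{ij}$ be the effective resistance between vertices $i$ and $j$, and put

$$\rho=\max\big\{\max_e\lambda_e,\ \max_{i,j}R_{ij}\big\}. \tag{3.1}$$

Given independent unbiased estimates of *differences* along the edges, with variances $\lambda_e$, least squares estimates the difference between $a$ and $b$ with variance $R_{ab}$. Importance sampling instead gives unbiased estimates of *ratios*. Their logarithms are biased, and the biases can add up along a long path however many paths are averaged. The following theorem recovers the least-squares variance with no bias. Its proof is in the Appendix.

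**Theorem 2.** *There is an absolute constant $\rho_0\in(0,1/10]$ with the following property. Suppose $\rho\le\rho_0$, and attach two variables $\xi_{ij},\xi_{ji}$ to each edge $\{i,j\}$. For any vertices $a,b$ there is a polynomial $W_{ab}$, each of whose monomials has at most one factor from each edge, such that:*

(i) *$W_{ab}=z_b/z_a$ whenever $\xi_{ij}=z_j/z_i-1$ for non-zero numbers $z_i$;*

(ii) *if the variables are random, independent across edges, and have mean zero and variance at most $\lambda_e$ on edge $e$, then*

$$E(W_{ab})=1,\qquad \operatorname{Var}(W_{ab})\le(1+\rho/\rho_0)R_{ab}. \tag{3.2}$$

The construction starts from summation by parts. If a unit flow from $b$ to $a$ sends the amount $K_e$ from $j$ to $i$ along $e=\{i,j\}$, then

$$z_b=z_a+\sum_eK_e\,\xi_{ij}\,z_i. \tag{3.3}$$

Each $z_i$ on the right can be expanded in the same way. With electrical flows, and fresh variables at every stage, the $k$th stage would contribute variance at most $\rho^k$. But the same variables must serve at all stages, and a monomial of degree $k$ can then arise in $k!$ orders.

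We remove the factorial by confining successive flows to shrinking regions, so that at most $16^k$ orders survive. Resistances inside these regions need not be small. The heart of the proof is a choice of regions for which they are small on average, over any number of stages.

## 4. The First-Order Formula as an Exact Bound

Choose a connected graph on the densities. For each edge $e=\{i,j\}$, set aside $l_{ij}\ge1$ draws from $p_i$ and $l_{ji}\ge1$ draws from $p_j$, using different draws for different edges. Take resistances satisfying

$$\lambda_e\ge\max\Big\{\frac{\chi^2_{ij}}{l_{ij}},\frac{\chi^2_{ji}}{l_{ji}}\Big\},\qquad \chi^2_{ij}=E_i\Big(\frac{p_j}{p_i}-1\Big)^2. \tag{4.1}$$

We call this a *linking network*. Let $n_i'=n_i-\sum_jl_{ij}$, and assume $n_i'\ge1$. The network is used only in the analysis. The estimator $\hat r$ does not depend on it.

**Theorem 3.** *If there is a linking network with $\rho\le\rho_0$, then for every $a$ and $b$,*

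$$V(\mathbf n)\le RE^2(\hat r)\le\min\big\{(1+2\rho)V(\mathbf n'),\ (1+\rho/\rho_0)R_{ab}\big\}. \tag{4.2}$$

**Proof.** Let $\xi_{ij}$ be the average of $p_j/p_i-1$ over the $l_{ij}$ draws set aside from $p_i$. Under $h\nu$ its mean is $z_j/z_i-1$, where $z_i=E_i(h)$. By independence and Theorem 2(i), $W_{ai}$ has mean $z_i/z_a$; here $W_{aa}=1$. So $rW_{ab}$ is unbiased, and Theorem 1 with (3.2) gives the second upper bound.

Next let $g$ attain $V(\mathbf n')$, and let $\bar g_i$ be the average of $g_i$ over the $n_i'$ remaining draws from $p_i$. Put

$$T=r\Big(1+\sum_i\bar g_iW_{ai}\Big).$$

Under $h\nu$, the mean of $\bar g_i$ is $E_i(g_ih)/z_i$. Hence $T$ has mean

$$r\Big(1+\frac1{z_a}\sum_iE_i(g_ih)\Big)=r\,\frac{z_b}{z_a},$$

and $T$ is unbiased. Under $\nu$ the summands are uncorrelated, and $E(W_{ai}^2)\le1+2\rho$. Thus $RE^2(T)\le(1+2\rho)V(\mathbf n')$, and Theorem 1 completes the proof.

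If linking uses at most a fraction $\delta$ of each sample, then $V(\mathbf n')\le V(\mathbf n)/(1-\delta)$. Therefore $RE^2(\hat r)/V(\mathbf n)\to1$ along any sequence of problems with $\rho\to0$ and $\delta\to0$. The densities, their number, their dimension and the graph may all change along the sequence. By (2.3), $\hat r$ then also has the efficient linear expansion in mean square.

## 5. A Theoretical Illustration

Suppose that there are $n$ draws from each density. Suppose also that the densities are joined by a connected graph with degrees at most $B\ge2$, and that $\chi^2_{ij},\chi^2_{ji}\le\kappa$ on every edge, where $\kappa\ge1$. Let $R_*$ be the larger of 1 and the maximum effective resistance when all edges have unit resistance.

We call the family *local* if some map $v$ from the sample space to the vertices satisfies

$$\sum_{j\ge1}jB^j\max_i\Pr{}_i\{\operatorname{dist}(i,v(w))=j\}\le\Lambda \tag{5.1}$$

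for a constant $\Lambda\ge1$. In words, a draw roughly reveals the part of the graph it came from. Write $V_{\max}$ for the maximum of (2.1) over all pairs $a,b$.

**Theorem 4.** *In this setting let $\epsilon=(B\kappa R_*/n)^{1/2}$. If $\epsilon\le\rho_0$, then for every $a$ and $b$,*

$$V(\mathbf n)\le RE^2(\hat r)\le(1+5\epsilon)V(\mathbf n). \tag{5.2}$$

*For a local family, whatever the value of $\epsilon$,*

$$\epsilon^2\le16B\kappa\Lambda\max\{V_{\max},1/n\}. \tag{5.3}$$

The proof is in the Appendix. Consider local families with $B,\kappa,\Lambda$ fixed, and let $n\to\infty$ arbitrarily slowly relative to $m$. If the first-order formula predicts that all the errors tend to zero, then by (5.2) and (5.3) it is correct for every pair, including its leading constant. If it does not predict this, then by Theorem 1 no unbiased method makes all the errors tend to zero.

For example, take umbrella windows on a grid,

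$$q_i(w)=\exp\{-U(w)-|w-\mu i|^2/2\},\qquad w\in\mathbb R^d,\quad i\in\{1,\ldots,L\}^d,$$

where $\mu>0$ and $U$ is Lipschitz. The choice $U=0$ is a grid version of the normal example of Meng and Wong (1996). For a suitable constant $C$, $p_i(\mu i+w)$ lies between constant multiples of $\exp(-|w|^2/2\pm C|w|)$. Join nearest neighbors, and let $v(w)$ be the nearest window. Then $B$, $\kappa$ and $\Lambda$ can be chosen independently of $L$. The orders of $R_*$ in Table 1 are standard (Chandra et al. (1996)).

Table 1. Sufficient numbers of draws per window, with $m=L^d$

| $d$ | Order of $R_*$ | Likelihood estimator (Micaletto (2026)) | $\hat r$, by (5.2) |
|---|---|---|---|
| 1 | $m$ | $m^2$ | $m$ |
| 2 | $\log m$ | $m\log m$ | $\log m$ |
| $\ge3$ | 1 | $m$ | 1 |

The third column gives the order that the sample-size condition of that paper requires. In three or more dimensions, a fixed number of draws per window brings $\hat r$ within a prescribed percentage of the efficiency bound, for a grid of any size. The same holds for every family with $B$, $\kappa$ and $R_*$ bounded.

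## 6. Extensions

(I) *Densities without draws.* The proofs of Theorem 1 and of the first upper bound in (4.2) use no draws from $p_b$. They apply to any unsampled $p_b$ on the common support for which (2.1), summed over the sampled densities, is finite. One linking network thus serves for a whole likelihood surface.

(II) *Dependent draws.* Run $n_i$ independent stationary chains for each $p_i$, all reversible with absolute spectral gap at least $\gamma$. Compute $\hat r$ from the $N$ current states at each of $S$ successive times, and average. The result is unbiased. The product chain also has absolute gap at least $\gamma$, so under the condition of Theorem 3 the error is at most $2/(\gamma S)$ times the right side of (4.2).

(III) *Integer flows.* Theorem 2 has a consequence outside simulation. Put independent integer flows $Y_e$ on the edges of a network with $\rho\le\rho_0$. Suppose that $\chi^2(Y_e\pm1\,\|\,Y_e)\le\lambda_e$, and let $\operatorname{div}Y$ be the vector of net inflows. Then

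$$\chi^2(\operatorname{div}Y+1_b-1_a\,\|\,\operatorname{div}Y)\le(1+\rho/\rho_0)R_{ab}. \tag{6.1}$$

To see this, let $1+\xi_{ij}$ be the likelihood ratio for adding one unit of flow from $i$ to $j$. For complex $z_i$ of modulus one, Theorem 2(i) gives

$$E(W_{ab}z^{\operatorname{div}Y})=(z_b/z_a)E(z^{\operatorname{div}Y}).$$

So the likelihood ratio in (6.1) is $E(W_{ab}\mid\operatorname{div}Y)$, and (3.2) applies. For real Gaussian flows with variances $1/\lambda_e$, the corresponding divergence is $\exp(R_{ab})-1$. Restricting to integers thus costs little on any such network.

## 7. Epilogue – Related Work and Open Problems

The closest result is Theorem 13 of Micaletto (2026). It gives exponential tail bounds for the likelihood estimator and needs no chi-squared condition. It requires, however, that $m$ times the largest resistance of the overlap network, scaled by the sample size, be small. Theorem 3 removes the factor $m$ for a different estimator, under the stronger notion of linking in (4.1). It says nothing about the likelihood estimator. Effective resistance also governs errors in paired comparisons (Hendrickx, Olshevsky and Saligrama (2019), Chen (2023)), where the general sample-size conditions likewise grow with the size of the graph.

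Permanents are already used to average over all exchanges of replicas (Roet, Zhang and van Erp (2022)), and McCullagh (2012) relates them to matrix scaling. They can be approximated to relative error $\eta$ in randomized time polynomial in the input size and $1/\eta$ (Jerrum, Sinclair and Vigoda (2004)). Hence $\hat r$ is computable to any prescribed accuracy in polynomial time, though at far greater cost than the likelihood estimator.

On lattices of dimension at least three, bounds independent of size have been obtained by averaging over the unpredictable paths of Benjamini, Pemantle and Peres (1998). Examples are Peres and Sly (2014), whose perturbed lattices resemble our pooled sample, and Abbe et al. (2018). Those constructions use the geometry of the lattice. Easo, Severo and Tassion (2024) showed that a uniform resistance bound alone implies percolation. Theorem 2 has a hypothesis of the same kind, but a different conclusion and proof. The tools we borrow are classical: Doob's transform and maximal inequality, Hardy's inequality, and the capacitary inequality of Maz'ya (2011).

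Two limitations remain. First, the value of $\rho_0$ given by our proof is far too small for numerical use. Second, linked densities must have finite chi-squared distances in both directions, and each link must itself have small resistance. Whether small resistance in the overlap network alone gives a bound free of $m$ is open.

## Appendix

**Proof of Theorem 2.** We may assume $a\ne b$. Notation introduced here is local to this proof, and $C$ denotes absolute constants.

*Step 1. Depth functions.* Replace each edge $e$ by a segment of length $\lambda_e$, giving a metric graph $\Gamma$. Any two points of $\Gamma$ are at effective resistance at most $2\rho$. Integrals over $\Gamma$ are with respect to length.

For a continuous piecewise linear function $h$, let $\nabla h$ be its slope along a segment, and let $\Delta h(u)$ be the sum of its outgoing slopes at $u$. Then $\int\nabla g\,\nabla h=-\sum_ug(u)\Delta h(u)$. We call $h$ subharmonic where $\Delta h\ge0$ and superharmonic where $\Delta h\le0$. Let $X$ be Brownian motion on $\Gamma$. The process $h(X)$ is a submartingale while $X$ stays in an open set on which $h$ is subharmonic.

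A *depth function* is a non-constant, continuous, piecewise linear $\chi$ with

$$\min\chi=0,\qquad \Delta\chi\ge0\ \text{ off } a,\qquad \Delta\chi(a)\ge-1.$$

Since $\sum\Delta\chi=0$, we have $\Delta\chi(a)<0$. By the maximum principle, $\chi$ attains its maximum at $a$, and $D_\chi=\{\chi>0\}$ is connected.

Put $\omega_\chi=\Delta\chi/\chi$ on $D_\chi\setminus\{a\}$ and $\omega_\chi(a)=0$. For $h$ vanishing off $D_\chi$, let

$$\mathcal E_\chi(h)=\int|\nabla h|^2+\sum\omega_\chi h^2 .$$

Let $G_\chi$ be the Green function of this form, extended by zero. The resistance bound gives $0\le G_\chi\le2\rho$.

Write $\psi\preceq\chi$ if $\psi\le\chi$ and $\omega_\psi\ge\omega_\chi$ on $D_\psi$. Then $G_\psi\le G_\chi$, and $\mathcal E_\chi(h)\le\mathcal E_\psi(h)$ for $h$ vanishing off $D_\psi$. For $0\le t<\chi(a)$, the function $\chi_t=(\chi-t)_+$ is a depth function, and $\chi_t\preceq\chi$.

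We will need Hardy's inequality: for $h$ vanishing off $D_\chi$,

$$\int_{D_\chi}h^2|\nabla\chi|^2/\chi^2\le4\,\mathcal E_\chi(h). \tag{A.1}$$

To prove it, call the left side $J$. Integration by parts gives $\int\nabla(h^2/\chi)\nabla\chi\ge-\sum\omega_\chi h^2$. Hence

$$J\le2\int h\,\nabla h\,\nabla\chi/\chi+\sum\omega_\chi h^2\le J/2+2\,\mathcal E_\chi(h).$$

*Step 2. States and flows.* A *state* is a pair $\sigma=(\chi,y)$, where $\chi$ is a depth function and $y$ is a boundary point of $D_\chi$, interior to an edge, with $D_\chi$ on exactly one side. If a depth function $\varphi$ is linear with non-zero slope near such an interior point $y$, we write

$$\sigma(\varphi,y)=\big((\varphi-\varphi(y))_+,\,y\big).$$

Fix a state $\sigma=(\chi,y)$. For $h$ vanishing at $y$, let $\partial h$ be its slope from $y$ into $D_\chi$, divided by the slope $|\nabla\chi(y)|$ on that side. Define

$$Q_\sigma(u)=\partial G_\chi(u,\cdot),\qquad P_\sigma(u)=\frac{\Pr_u(X\text{ leaves }D_\chi\text{ at }y)}{|\nabla\chi(y)|}$$

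for $u\in D_\chi$, and set both to zero elsewhere.

By Green's identity, $Q=Q_\sigma$ solves $\Delta Q=\omega_\chi Q$ in $D_\chi$. Its boundary limit is $1/|\nabla\chi(y)|$ at $y$ and zero at the other boundary points. The function $P=P_\sigma$ is harmonic with the same limits. On $D_\chi$ we have

$$0<Q\le P,\qquad Q(a)\ge1,\qquad Q\chi\le2\rho. \tag{A.2}$$

The first claim is the maximum principle. For the second, apply $\partial$ to $\chi=|\Delta\chi(a)|G_\chi(a,\cdot)$. For the third, apply $\partial$ to $G_\chi(u,\cdot)\le G_\chi(u,u)\chi/\chi(u)$, which is again the maximum principle.

The function

$$K_\sigma=Q\,\nabla\chi-\chi\,\nabla Q$$

is a unit flow from $y$ to $a$ within $D_\chi$. Indeed, its divergence $Q\Delta\chi-\chi\Delta Q$ vanishes on $D_\chi\setminus\{a\}$. The amount entering is one at $y$ and zero at the other boundary points.

*Step 3. Moves.* Let $y_1\in D_\chi$ be neither a vertex nor a break point of $\chi$, and suppose $K_\sigma(y_1)\ne0$. Let $x$ and $\theta$ be the powers of two with

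$$x\le\chi(y_1)<2x,\qquad \theta\le Q(y_1)<2\theta.$$

For $s=1,2$, put

$$\psi^{x,\theta,s}=\Big(\max\Big\{\chi-\frac{sx}{8\theta}Q,\ \chi-2x\Big\}-\frac x2\Big)_+ . \tag{A.3}$$

This function vanishes near the boundary of $D_\chi$, so it is continuous. Near $y_1$ the first branch of the maximum is the larger, and $0<\psi^{x,\theta,s}(y_1)<3x/2$.

At a point where $\psi=\psi^{x,\theta,s}$ is positive, $\Delta\psi$ is at least the Laplacian of a branch attaining the maximum. Off $a$ this gives $\Delta\psi\ge\omega_\chi\psi$, and at $a$ it gives $\Delta\psi\ge\Delta\chi(a)$. At zeros of $\psi$ we have $\Delta\psi\ge0$. Hence $\psi$ is a depth function and $\psi\preceq\chi$.

Choose the $s$ for which the slope at $y_1$ is larger in absolute value, taking $s=1$ in a tie. Call the resulting function $\psi$. The two slopes are $\nabla\chi-sx\nabla Q/(8\theta)$, so at $y_1$ we have $|\nabla\chi|\le3|\nabla\psi|$ and $x|\nabla Q|\le16\theta|\nabla\psi|$. Therefore

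$$|K_\sigma(y_1)|\le38\,\theta\,|\nabla\psi(y_1)|. \tag{A.4}$$

The *move* to $y_1$ leads to the state $\sigma[y_1]=\sigma(\psi,y_1)$. We call $x$ its *scale*. The new depth function $\tilde\chi$ satisfies

$$\tilde\chi\preceq\chi,\qquad \tilde\chi\ge\chi-4x. \tag{A.5}$$

Give the move one of 16 *colors*, namely $(s,\ \log_2x\bmod2,\ \log_2\theta\bmod4)$. We claim:

$$\text{two moves from }\sigma\text{ of the same color cannot each have the other's point in its new domain.} \tag{A.6}$$

Suppose otherwise, for points $y_1,\bar y_1$ with parameters $x,\theta$ and $\bar x,\bar\theta$. Then $\psi(\bar y_1)>0$, so $\chi(\bar y_1)>x/2$ and $\bar x\ge x/2$. Symmetry and the coloring give $\bar x=x$. The second branch of (A.3) is then negative at $\bar y_1$, so the first exceeds $x/2$ there. This gives $Q(\bar y_1)<12\theta$, and so $\bar\theta\le8\theta$. Symmetry and the coloring give $\bar\theta=\theta$. The two moves thus use the same $\psi$, and each of $\psi(y_1),\psi(\bar y_1)$ exceeds the other. This is impossible.

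*Step 4. The polynomial.* Choose an independent uniform point on each edge, called its *cut*. Extend the vertex values $z_i$ to a function on $\Gamma$ that jumps only at the cuts.

Let $\sigma=(\chi,y)$ be a state, and let $y_1\in D_\chi$ be a cut with $K_\sigma(y_1)\ne0$. Let $i$ be the endpoint of its edge on the side of the new domain, and let $j$ be the other endpoint. Put $\xi(y_1)=\xi_{ij}$, and measure the flow in the direction from $j$ to $i$. Define

$$W(\sigma)=1+\sum_{y_1}K_\sigma(y_1)\,\xi(y_1)\,W(\sigma[y_1]), \tag{A.7}$$

the sum being over such cuts.

Each move shrinks the domain and removes its own cut from it. So the recursion terminates, and no monomial uses an edge twice. Almost surely no cut in the current domain falls on a break point, because the break points are determined by the earlier cuts. When $\xi_{ij}=z_j/z_i-1$, summation by parts as in (3.3) and induction show that $z_aW(\sigma)$ is the value of $z$ on the side of $y$ lying in $D_\chi$.

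To start the recursion, let $\varphi^0$ be the voltage with $\Delta\varphi^0=1_b-1_a$ and $\varphi^0(b)=0$. It is a depth function with maximum $R_{ab}$, and $\nabla\varphi^0$ is a unit flow from $b$ to $a$. With the same convention for $\xi(y)$, put

$$W_{ab}=1+\sum_y|\nabla\varphi^0(y)|\,\xi(y)\,W(\sigma(\varphi^0,y)), \tag{A.8}$$

summing over cuts with non-zero slope. This polynomial satisfies (i).

Now take random variables as in (ii). Every term in the sums (A.7) and (A.8) has mean zero. Two terms are uncorrelated if the cut of one lies outside the new domain of the other, since that edge then occurs exactly once in their product. This applies to all pairs in (A.8). By (A.6), it applies to pairs of the same color in (A.7). Thus

$$E\,W(\sigma)^2\le1+16\sum_{y_1}K_\sigma(y_1)^2\lambda_{e(y_1)}E\,W(\sigma[y_1])^2,$$

where $e(y_1)$ is the edge containing $y_1$.

A *chain* is a sequence of moves $\sigma_0\to\sigma_1\to\cdots\to\sigma_k$ through points $y_1,\ldots,y_k$. Give chains the measure $\prod_{l=1}^kK_{\sigma_{l-1}}(y_l)^2\,dy_l$, and let $M_k(\sigma_0)$ be its total mass. The law of a cut, multiplied by $\lambda_e$, is length measure on $e$. Iterating the last inequality and averaging over the cuts, we find a choice of cuts for which

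$$\operatorname{Var}(W_{ab})\le\sum_{k\ge0}16^k\int|\nabla\varphi^0|^2M_k(\sigma(\varphi^0,y))\,dy. \tag{A.9}$$

*Step 5. The key estimate.* Let a chain have scales $x_1,\ldots,x_k$, and put $S_l=x_1+\cdots+x_l$, with $S_0=0$. Call the chain *$\ell$-tame* if

$$x_l\le64(\ell+S_{l-1})\quad\text{for all }l.$$

Let $F_k^\ell(\sigma;u)$ be the integral of $P_{\sigma_k}(u)$ over the $\ell$-tame chains of $k$ moves from $\sigma$. In particular $F_0^\ell(\sigma;u)=P_\sigma(u)$.

For a sufficiently large absolute constant $C_1\ge1$, define

$$Z_0=1,\qquad Z_k=C_1\rho\sum_{i+j=k-1}Z_iZ_j.$$

This is the Catalan recursion, so $Z_k\le(4C_1\rho)^k$. We will prove that

$$\int_{0<\varphi<\ell}f(y)\,|\nabla\varphi(y)|^2F_k^\ell(\sigma(\varphi,y);u)\,dy\le Z_k\,\ell f(u) \tag{A.10}$$

for every depth function $\varphi$, every $\ell>0$, every $u\in D_\varphi$, and every non-negative piecewise linear $f$ that is superharmonic on $D_\varphi$.

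This implies the theorem. Take $\varphi=\varphi^0$, $\ell=R_{ab}$, $f=1$ and $u=a$. Every chain is then $\ell$-tame, and $P_{\sigma_k}(a)\ge1$ by (A.2). So (A.9) is at most $R_{ab}/(1-64C_1\rho)$, which gives (3.2) with $\rho_0=1/(128C_1)$.

For $k=0$, the coarea formula writes the left side of (A.10) as $\int_0^\ell H_\tau f(u)\,d\tau$. Here $H_\tau g(u)$ is the mean of $g$ at the point where $X$, started from $u$, leaves $\{\varphi>\tau\}$. We set it to zero if $\varphi(u)\le\tau$. Since $H_\tau f\le f$, the case $k=0$ holds. The next two steps prepare the induction.

*Step 6. One move followed by a tame chain.* Assume (A.10) for $k=j$. Fix a state $\sigma=(\chi,y)$ and a scale $x$. Let $T$ be the exit time from $U=\{\chi>x/2\}$. We claim that, for $u\in U$,

$$\int_{x\le\chi<2x}K_\sigma(y_1)^2F_j^{2x}(\sigma[y_1];u)\,dy_1\le CZ_j\,x\,E_u\{Q_\sigma(X_T)^2\}. \tag{A.11}$$

For $u\notin U$ the left side is zero.

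Let $Q^*$ be the maximum of $Q_\sigma(X)$ up to time $T$. Define

$$f_\theta(u)=\theta^2\Pr{}_u(X\text{ hits }\{Q_\sigma\ge\theta\}\text{ before }T).$$

This function is superharmonic on $U$, which contains the domain of $\psi^{x,\theta,s}$. It equals $\theta^2$ at points of $U$ where $Q_\sigma\ge\theta$.

By (A.4), the moves with given $\theta$ and $s$ satisfy $K_\sigma^2\le38^2f_\theta|\nabla\psi^{x,\theta,s}|^2$. Apply (A.10) to $\psi^{x,\theta,s}$ and $f_\theta$, with $\ell=2x$. It shows that these moves contribute at most $38^2Z_j\,2xf_\theta(u)$. Finally, Doob's inequality for the submartingale $Q_\sigma(X)$ gives

$$\sum_\theta f_\theta(u)\le\tfrac43E_u(Q^{*2})\le\tfrac{16}3E_u\{Q_\sigma(X_T)^2\}.$$

This proves (A.11).

By (A.2), $Q_\sigma(X_T)^2\le(4\rho/x)P_\sigma(X_T)$. Since $P_\sigma$ is harmonic, the right side of (A.11) is at most

$$C\rho Z_jP_\sigma(u). \tag{A.12}$$

This bound costs $\rho$ for each scale. The next step gives a bound that can be summed over scales.

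*Step 7. From first moments to second moments.* Let $\varphi$ be a depth function, let $f>0$ be superharmonic on $D_\varphi$, and fix $v\in D_\varphi$. Write $G_t=G_{\varphi_t}$.

For $n\ge0$, let $\eta_n$ be the hitting distribution of $\{f\ge2^nf(v)\}$ for $X$ started at $v$ and killed on leaving $D_\varphi$. Then $\eta_0$ is the unit mass at $v$, and $\eta_n$ has mass at most $2^{-n}$ by optional stopping. Put

$$I_n(t)=\iint G_t\,d\eta_n\,d\eta_n .$$

This is non-increasing in $t$, and

$$0\le I_n\le2\rho\,4^{-n}. \tag{A.13}$$

Let $t\ge0$ and $x>0$ satisfy $\varphi(v)>t+x/4$. Let $\mathsf M$ be a measure on states $(\chi,y)$ such that

$$\chi\preceq\varphi_t,\qquad \chi\ge\varphi-t-x/8,\qquad \int P_\sigma\,d\mathsf M\le Zxf\ \text{ on }D_\varphi. \tag{A.14}$$

We claim that

$$\int Q_\sigma(v)^2d\mathsf M\le CZf(v)\sum_{n\ge0}2^n\{I_n(t)-I_n(t+x/4)\}. \tag{A.15}$$

Let $\Sigma$ be the boundary of $\{\varphi<t+x/4\}$, a finite set. Let $D^-=\{\varphi>t+x/8\}$. For each state in (A.14) we have $\Sigma\subset D^-\subset D_\chi$.

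The open set $O=D_\chi\cap\{\varphi<t+x/4\}$ contains neither $a$ nor $v$, and it has $y$ on its boundary. Consider solutions of $\Delta h=\omega_\chi h$ in $O$ that vanish on the boundary of $D_\chi$. By linearity and the maximum principle, they satisfy

$$\partial h=\sum_{\beta\in\Sigma}\pi_\sigma(\beta)h(\beta)$$

for some weights $\pi_\sigma\ge0$. Taking $h=\chi$, which is at least $x/8$ on $\Sigma$, gives $\pi_\sigma(\Sigma)\le8/x$. Taking $h=G_\chi(v,\cdot)\le G_t(v,\cdot)$ and using the Cauchy–Schwarz inequality gives

$$\int Q_\sigma(v)^2d\mathsf M\le\frac8x\sum_{\beta\in\Sigma}\pi(\beta)G_t(v,\beta)^2,\qquad \pi=\int\pi_\sigma\,d\mathsf M. \tag{A.16}$$

We next bound $\pi$ by a capacity. For $A\subset\Sigma$, let $h_A$ and $h_A^\chi$ be the probabilities of hitting $A$ before leaving $D^-$ and $D_\chi$, respectively. Put $e_A=-\Delta h_A$ on $A$. Its total mass $\operatorname{cap}(A)$ is the minimum of $\int|\nabla h|^2$ over functions that are at least one on $A$ and vanish off $D^-$.

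Since $h_A\le h_A^\chi$ with equality on $A$, we have $-\Delta h_A^\chi\le e_A$ on $A$. The maximum principle and Green's identity give

$$\pi_\sigma(A)\le\partial h_A^\chi=\sum_{A}P_\sigma\cdot(-\Delta h_A^\chi)\le\sum_AP_\sigma e_A.$$

Hence $\pi(A)\le Zx\,(\max_Af)\operatorname{cap}(A)$.

Split $\Sigma$ into $\Sigma_0=\{f<2f(v)\}$ and $\Sigma_n=\{2^n\le f/f(v)<2^{n+1}\}$ for $n\ge1$. For any $h\ge0$ vanishing off $D^-$, truncation between the values $2^{l-1}$ and $2^l$ shows that

$$\operatorname{cap}(\Sigma_n\cap\{h\ge2^l\})\le4^{1-l}\int_{2^{l-1}<h<2^l}|\nabla h|^2.$$

Multiply by $4^{l+1}$ and sum over the integers $l$. This yields

$$\sum_{\beta\in\Sigma_n}\pi(\beta)h(\beta)^2\le16\,Zx\,2^{n+1}f(v)\int|\nabla h|^2. \tag{A.17}$$

It remains to choose $h$. For $\beta\in\Sigma_n$ we have $G_t(v,\beta)\le G_t\eta_n(\beta)$. This is an equality for $n=0$. For $n\ge1$ it follows by optional stopping, since $G_t(\cdot,\beta)$ is subharmonic off $\beta$ and vanishes off $D_\varphi$. Put

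$$\Psi=(G_t-G_{t+x/4})\eta_n,\qquad \zeta=\min\{1,\ (8/x)(\varphi-t-x/8)_+\},\qquad h=\zeta\Psi.$$

Then $h$ is non-negative, vanishes off $D^-$, and equals $G_t\eta_n$ on $\Sigma$. Expanding the square and using $\varphi_{t+x/4}\preceq\varphi_t$ gives

$$\mathcal E_{\varphi_t}(\Psi)\le I_n(t)-I_n(t+x/4).$$

Also $|\nabla\zeta|\le2|\nabla\varphi_t|/\varphi_t$ on $D_{\varphi_t}$, so (A.1) gives $\int|\nabla h|^2\le34\,\mathcal E_{\varphi_t}(\Psi)$. Substituting into (A.17) and (A.16) proves (A.15).

*Step 8. The induction.* Let $k\ge1$, and assume (A.10) for fewer than $k$ moves. We may take $f>0$, since otherwise $f$ vanishes identically on the connected set $D_\varphi$.

Call move $l$ a *leap* if $x_l>64S_{l-1}$. The first move is always a leap. Split each $\ell$-tame chain at its last leap. This gives a prefix of $i$ moves, a move of some scale $x$, and a suffix of $j=k-1-i$ moves. We have $S_i<x/64$, so $S_{i+1}<2x$. No later move is a leap, so the suffix is $2x$-tame. Step 6 therefore applies to the leap and the suffix. Fix $i$ and $j$, and consider two cases.

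Suppose first that $x>128\ell$. Tameness gives $x<128S_i$, and the leap condition gives $x>64S_i$. So each prefix allows at most one value of $x$. Apply (A.12), and then apply (A.10) to the prefixes, which are $\ell$-tame. These chains contribute at most $C\rho Z_iZ_j\,\ell f(u)$.

Now suppose that $x\le128\ell$. Group the chains by $x$ and by the interval $(t,t+x/16)$ containing the starting level $\varphi(y)$, where $t\in[0,\ell)$ is a multiple of $x/16$. Start from the measure $f|\nabla\varphi|^2dy$ on this interval of levels, and run all prefixes of $i$ moves with $S_i<x/64$. Let $\mathsf M_{x,t}$ be the resulting measure on states.

The first two conditions of (A.14) follow from (A.5). The prefixes are $(x/16)$-tame, so (A.10) applied to $\varphi_t$ gives the third condition with $Z=Z_i$. Put

$$\Theta_{x,t}=\int Q_\sigma^2\,d\mathsf M_{x,t}.$$

For every $\tau\in[t+3x/8,\ t+x/2]$, each of these states satisfies

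$$\{\chi>x/2\}\subset\{\varphi>\tau\}\subset\{\varphi\ge\tau\}\subset D_\chi.$$

Since $Q_\sigma(X)^2$ is a submartingale in $D_\chi$, the expectation in (A.11) is at most $H_\tau(Q_\sigma^2)(u)$. Averaging over $\tau$, we see that the group $(x,t)$ contributes at most

$$CZ_j\int_{t+3x/8}^{t+x/2}H_\tau\Theta_{x,t}(u)\,d\tau. \tag{A.18}$$

Fix $\tau$ and a point $v$ with $\varphi(v)=\tau$. For each $x$, at most three values of $t$ have $\tau$ in the range of (A.18), and for them

$$[t,\ t+x/4]\subset[\tau-x/2,\ \tau-x/8].$$

As $x$ runs over powers of two, the intervals on the right cover each point at most twice, apart from endpoints. The increments of $I_n$ in (A.15) therefore sum to at most $6\sup I_n$. By (A.13),

$$\sum_{x,t}\Theta_{x,t}(v)\le CZ_if(v)\sum_{n\ge0}2^n\rho\,4^{-n}\le C\rho Z_if(v),$$

where the first sum is over these groups.

Only levels $0<\tau<65\ell$ occur, and $H_\tau f\le f$. So the sum of (A.18) over all groups is at most $C\rho Z_iZ_j\,\ell f(u)$.

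None of the constants $C$ depends on $C_1$. Adding the two cases and summing over $i+j=k-1$ proves (A.10) when $C_1$ is large enough. This completes the proof of Theorem 2.

**Proof of Theorem 4.** Set aside $l=\lceil\kappa R_*/\epsilon\rceil$ draws at each end of each edge, and take $\lambda_e=\kappa/l$. Then $\rho\le\epsilon$. The fraction of each sample that is used is at most $Bl/n\le\epsilon+\epsilon^2\le2\epsilon$. Theorem 3 gives the factor $(1+2\epsilon)/(1-2\epsilon)\le1+5\epsilon$, which proves (5.2).

Inequality (5.3) is immediate if $R_*\le16\Lambda$. Otherwise choose $a,b$ at effective resistance $R_*$ in the unit network. Let $u$ be the voltage with $u(b)-u(a)=R_*$ and $\sum_e(\nabla_eu)^2=R_*$. Put

$$\phi(w)=u(v(w)),\qquad s_i^2=E_i\{\phi-u(i)\}^2.$$

If $\operatorname{dist}(i,v(w))=j$, then $\{\phi(w)-u(i)\}^2$ is at most $j$ times the sum of $(\nabla_eu)^2$ over the edges with an endpoint within distance $j-1$ of $i$. Each edge is counted for at most $2B^j$ vertices $i$. Thus (5.1) gives $\sum_is_i^2\le2\Lambda R_*$, and

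$$E_b(\phi)-E_a(\phi)\ge R_*-s_a-s_b\ge R_*-2(\Lambda R_*)^{1/2}\ge R_*/2.$$

On the other hand, (2.1) and the Cauchy–Schwarz inequality give

$$E_b(\phi)-E_a(\phi)=\sum_iE_i[g_i^*\{\phi-u(i)\}]\le(2\Lambda R_*\,nV_{\max})^{1/2}.$$

Hence $R_*\le8\Lambda nV_{\max}$, and (5.3) follows.
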